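# A Short Convergence Proof for Distributed Consensus Optimization under Edge-wise Funnel Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short, self-contained proof of a theorem of Lee, Berger, Trenn, and Shim is given. The theorem concerns agents on a connected undirected graph whose local costs have globally Lipschitz gradients and a strictly convex sum that attains its minimum. The agents are coupled edge-wise and start inside a common funnel, whose boundary is continuously differentiable, has bounded derivative, and tends to zero. Then the solution exists for all time, every agent converges to the minimizer, and the coupling gains stay bounded. Our proof rests on the fact that the coupling is the negative gradient of a convex barrier function. The tangent inequality for this function replaces the combinatorial part of the earlier proof, and the full theorem follows from two scalar differential inequalities.**

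## I. Introduction

In distributed consensus optimization, $N$ agents cooperate over a network to minimize

$$f:\mathbb{R}^n\to\mathbb{R},\qquad f(x)=\sum_{i=1}^N f_i(x), \tag{1}$$

where $f_i$ is known only to agent $i\in\mathcal N:=\{1,\dots,N\}$. Many algorithms, e.g., [1], [2], require every $f_i$ to be convex. Lee, Berger, Trenn, and Shim [3] showed that, for costs with Lipschitz gradients on a connected undirected graph, it suffices that the sum is strictly convex and has a minimizer. Their algorithm combines local gradient descent with a funnel controller [4] on each edge, as proposed in [5].

The hard part of their main result [3, Thm. 4] is to keep the edge errors away from the funnel boundary, because large forces from different neighbors may cancel. The argument in [3] uses

1) a lemma on edge weights in acyclic digraphs, stated there without proof, and
2) an inductive construction of growing edge sets and associated time sequences, applied once on a finite and once on an infinite time interval.

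Convergence is then derived with spanning-tree coordinates and comparison functions. The later paper [6] establishes the funnel property for a much larger class of networks, again by means of a graph-theoretic lemma. We know of no other earlier proof.

In this paper, we prove [3, Thm. 4] in full without these tools. The average state is a perturbed gradient flow of $f$, and the normalized deviation from the average is a perturbed gradient flow of a convex barrier. Convexity yields one scalar inequality for each flow. About the graph, we use only that its edges are symmetric and that any two nodes are joined by a path.

The ingredients have precedents. Edge potentials that blow up at a constraint are familiar from connectivity maintenance [7]. The work closest to our barrier estimate is that of Restrepo, Loría, Sarras, and Marzat [8], who use barrier Lyapunov functions to prove input-to-state stability of consensus under proximity constraints on connected undirected graphs. A barrier-type Lyapunov function also appears in [9], which treats funnel-constrained formations on trees and on minimally and infinitesimally rigid graphs. Dividing errors by the funnel width is standard in prescribed performance control [10], and it is used for vanishing funnels in [11]. The equation for the average is taken from [3], and it is used to bound the state on finite intervals in [6, Lem. 1]. Our contribution is to see that, after centering and normalization, the tangent inequality for the barrier does the work of 1) and 2), uniformly as the funnel closes.

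Section II collects the assumptions and two elementary facts. Section III contains the theorem and its proof. Section IV specializes the estimates to least squares, and Section V concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\partial f$ for the gradient of $f$. Vectors are stacked by $\mathrm{col}(\cdot)$, and $x_i^p$ is the $p$-th component of $x_i\in\mathbb R^n$.

## II. Problem Setting and Preliminaries

The agents are the nodes of a graph with edge set $\mathcal E$, and $\mathcal N_i$ denotes the set of neighbors of agent $i$. The assumptions are those of [3].

**Assumption 1:** $(\mathcal N,\mathcal E)$ is a connected undirected graph. //

**Assumption 2:** Every $f_i$ is continuously differentiable, and $\partial f_i$ has a global Lipschitz constant $L_i>0$. //

**Assumption 3:** The function $f$ in (1) is strictly convex and has a minimizer $x^*$. //

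We use two standard facts.

**(F1)** Let $\Omega$ be relatively open in $\mathbb R_{\ge0}\times\mathbb R^k$, and let $F:\Omega\to\mathbb R^k$ be continuous and locally Lipschitz in its second argument. For $(0,z_0)\in\Omega$, the problem $\dot z=F(t,z)$, $z(0)=z_0$, has a unique maximal solution, defined on an interval $[0,\omega)$. If $\omega<\infty$, then its graph is not contained in any compact subset of $\Omega$; see [12].

**(F2)** Let $h:[t_0,\omega)\to\mathbb R$ be continuous, and suppose that $\dot h$ exists and is non-positive wherever $h>c$. Then $h\le\max\{h(t_0),c\}$. Indeed, if this bound failed at a time $t$, then $h$ would be non-increasing between the last earlier time at which it held and $t$, which is impossible.

## III. Edge-wise Funnel Coupling as a Gradient Flow

Given a funnel boundary $\psi:\mathbb R_{\ge0}\to\mathbb R_{>0}$, the network of [3] is

$$\dot x_i=-\partial f_i(x_i)+\sum_{j\in\mathcal N_i}\mathrm{col}\left(\frac{e_{ij}^1}{\psi(t)-|e_{ij}^1|},\dots,\frac{e_{ij}^n}{\psi(t)-|e_{ij}^n|}\right),\qquad i\in\mathcal N, \tag{2}$$

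where $e_{ij}:=x_j-x_i$.

To identify the coupling as a gradient, let $\phi(s):=-|s|-\ln(1-|s|)$ for $|s|<1$. This function is even, vanishes at zero, and satisfies

$$\phi'(s)=\frac{s}{1-|s|},\qquad \phi''(s)=\frac1{(1-|s|)^2}.$$

Hence it is convex and non-negative. On the open convex set

$$D:=\{y=\mathrm{col}(y_1,\dots,y_N)\in\mathbb R^{Nn}:\ \|y_j-y_i\|_\infty<1\ \text{for all }\{i,j\}\in\mathcal E\},$$

define the barrier

$$W(y):=\sum_{\{i,j\}\in\mathcal E}\ \sum_{p=1}^n\phi(y_j^p-y_i^p),$$

where each edge is counted once. Then

$$-\frac{\partial W}{\partial y_i^p}(y)=\sum_{j\in\mathcal N_i}\frac{y_j^p-y_i^p}{1-|y_j^p-y_i^p|}, \tag{3}$$

which is the $p$-th component of the coupling in (2) when $y_j-y_i=e_{ij}/\psi$. Since $W$ is convex, the tangent inequality gives $0=W(0)\ge W(y)-\partial W(y)^\top y$. Therefore,

$$\forall\,y\in D:\quad W(y)\le\|y\|\,\|\partial W(y)\|. \tag{4}$$

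We can now prove the main result of [3].

**Theorem 1 ([3, Thm. 4]):** Suppose that Assumptions 1–3 are satisfied. Let $\psi:\mathbb R_{\ge0}\to\mathbb R_{>0}$ be continuously differentiable, with $\psi$ and $\dot\psi$ bounded and $\lim_{t\to\infty}\psi(t)=0$. If $\|e_{ij}(0)\|_\infty<\psi(0)$ on every edge, then the solution of (2) exists on $[0,\infty)$ and

$$\forall\,i\in\mathcal N:\quad\lim_{t\to\infty}x_i(t)=x^*.$$

Moreover, there is $\varepsilon>0$ such that, for all $t\ge0$,

$$\forall\,\{i,j\}\in\mathcal E:\quad \|e_{ij}(t)\|_\infty\le(1-\varepsilon)\psi(t). \tag{5}$$

In particular, the gains $1/(1-|e_{ij}^p|/\psi)$ are bounded. //

*Proof:* Write $\mathbf x:=\mathrm{col}(x_1,\dots,x_N)$. By (F1), system (2) has a unique maximal solution, defined on some $[0,\omega)$, in $\Omega:=\{(t,\mathbf x):t\ge0,\ \mathbf x/\psi(t)\in D\}$. On $[0,\omega)$, set

$$x_{\rm avg}:=\frac1N\sum_{i=1}^Nx_i,\qquad y_i:=\frac{x_i-x_{\rm avg}}{\psi}.$$

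Then $y_j-y_i=e_{ij}/\psi$, so $y(t)\in D$. Summing along a path gives $\|y_i-y_j\|_\infty\le N$ for all $i,j\in\mathcal N$. Since $y_i=\frac1N\sum_j(y_i-y_j)$, we obtain

$$\|y(t)\|\le R:=N\sqrt{Nn}. \tag{6}$$

*Step 1: The state is bounded, and it converges if $\omega=\infty$.* The two coupling terms of each edge cancel when (2) is summed over $i$, so

$$N\dot x_{\rm avg}=-\sum_{i=1}^N\partial f_i(x_{\rm avg}+\psi y_i). \tag{7}$$

By Assumption 2 and (6), the right-hand side is within distance $C\psi$ of $-\partial f(x_{\rm avg})$, where $C:=R\sum_iL_i$.

For each unit vector $v$, Assumption 3 shows that the derivative of $s\mapsto f(x^*+sv)$ is strictly increasing and vanishes at $s=0$. As the unit sphere is compact, the function

$$m(s):=\min_{\|v\|=1}v^\top\partial f(x^*+sv)$$

is positive and non-decreasing for $s>0$. Let $r:=\|x_{\rm avg}-x^*\|$. Wherever $r>0$, multiplying (7) by $(x_{\rm avg}-x^*)^\top/r$ gives

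$$N\dot r\le-m(r)+C\psi. \tag{8}$$

If $\omega<\infty$, then $r$ is bounded, because (8) bounds $\dot r$ from above by a constant wherever $r>0$.

If $\omega=\infty$, fix $\delta>0$ and choose $T$ such that $C\psi\le m(\delta)/2$ on $[T,\infty)$. On this interval, $\dot r\le-m(\delta)/(2N)$ wherever $r\ge\delta$. Thus $r\le\delta$ at some time after $T$, and by (F2) at all later times. Hence $r(t)\to0$, and $x_i=x_{\rm avg}+\psi y_i\to x^*$.

In both cases, $\mathbf x$ is bounded on $[0,\omega)$.

*Step 2: The barrier is bounded.* Differentiating $x_i=x_{\rm avg}+\psi y_i$ and using (2) and (3), we find

$$\psi\dot y=-\partial W(y)+d,\qquad d_i:=-\partial f_i(x_i)-\dot x_{\rm avg}-\dot\psi\,y_i,$$

with $d:=\mathrm{col}(d_1,\dots,d_N)$. By Step 1, (6), (7), and the boundedness of $\dot\psi$, there is $M>0$ such that $\|d\|\le M$ on $[0,\omega)$. Consequently,

$$\psi\,\frac{\mathrm d}{\mathrm dt}W(y)\le-\|\partial W(y)\|\big(\|\partial W(y)\|-M\big). \tag{9}$$

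Wherever $W(y)>RM$, inequalities (4) and (6) give $\|\partial W(y)\|>M$, so the right-hand side of (9) is negative. By (F2),

$$\forall\,t\in[0,\omega):\quad W(y(t))\le\overline W:=\max\{W(y(0)),RM\}.$$

The summands of $W$ are non-negative, so each is at most $\overline W$. Since $\phi(s)\ge-1-\ln(1-|s|)$, this proves (5) on $[0,\omega)$ with $\varepsilon:=\exp(-1-\overline W)$.

*Step 3: The solution is global.* If $\omega<\infty$, then the graph of the solution is bounded by Step 1. Its closure lies in $\Omega$, by (5) and because $\psi$ is continuous and positive on $[0,\omega]$. This contradicts (F1). Hence $\omega=\infty$, and Steps 1 and 2 give the remaining assertions. ■

**Remark 2:** Inequality (4) resolves the cancellation problem mentioned in the Introduction. Large edge forces may balance at one node, but they cannot balance at all nodes at once. If any edge is close to the funnel boundary, then $W(y)$ is large, and so is the vector of net forces, because $\|\partial W(y)\|\ge W(y)/R$. This holds whether or not the graph has cycles. The closing of the funnel causes no difficulty either, since only the sign of the factor $\psi$ in (9) matters. //

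**Remark 3:** The condition $\psi(t)\to0$ enters only in the case $\omega=\infty$ of Step 1. Without it, the same proof gives global existence inside the funnel, and it gives (5) for every bounded solution. We thus also recover [3, Prop. 3]. The proof does use the common funnel boundary and the monotonicity of the coupling in (2), and we make no claim about the more general networks of [6]. //

## IV. Example: Distributed Least-Squares Solver

Let $f_i(x)=\frac12\|A_ix-b_i\|^2$, where the matrix $A$ with block rows $A_1,\dots,A_N$ has full column rank. Assumptions 2 and 3 hold, and $m(s)=\lambda s$, where $\lambda>0$ is the smallest eigenvalue of $A^\top A$.

In the setting of Theorem 1, take $\psi(t)=\psi(0)\exp(-at)$ with $0<a<\lambda/N$. The positive function

$$\rho(t):=r(0)\exp(-\lambda t/N)+\frac{C\psi(t)}{\lambda-Na}$$

satisfies $N\dot\rho=-\lambda\rho+C\psi$ and $\rho(0)>r(0)$. By (8), we may apply (F2) to $r-\rho$ with $c=0$, which yields $r\le\rho$. Therefore,

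$$\|x_i(t)-x^*\|\le\rho(t)+R\psi(t)=O(\exp(-at)).$$

The simulation in [3, Sec. IV] has $N=5$, $A=\mathrm{col}(1,1,2,2,1)$, and $a=0.8$. Here $\lambda/N=2.2>a$, so every agent approaches the least-squares solution with error $O(\exp(-0.8t))$.

## V. Conclusion

The main theorem of [3] has been proved under its original assumptions by using convexity twice. Convexity of the total cost gives (8), which bounds the average state and drives it to the minimizer. Convexity of the barrier, combined with (9), keeps the normalized edge errors uniformly away from the funnel boundary. Global existence and bounded gains come from the same estimate.
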